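# The Rank Needed for Semidefinite Programming with Entrywise Constraints and Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank solvers for semidefinite programs with nonnegativity constraints, box constraints or cutting planes rely on the existence of a good solution of small rank. We determine how small that rank can be. Over the $n\times n$ correlation matrices, restricting the rank to $p$ causes a relative error $O(1/p)$, and no error once $p\ge\sqrt{2n}$. We prove that any strictly feasible, nonredundant convex constraint of fixed arity, imposed on all tuples of indices, changes the worst-case error to $\Theta(\min\{1,\sqrt{\log n/p}\})$ for $p\le n^{1-\kappa}$, where $\kappa>0$ is fixed. For nonnegativity this behavior is also typical. With a Gaussian cost, the doubly nonnegative relaxation has value $2-\Theta((\log n/n)^{2/7})$, and every optimal solution has numerical rank $\Theta(n^{4/7}(\log n)^{3/7})$, which is polynomially larger than $\sqrt{2n}$. We also show that the $K$-means relaxation can require rank $\Theta(K^2\log n)$, and the sparse PCA relaxation rank $\Omega(n)$, for constant accuracy.

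## 1. Introduction

Wang, Deng, Liu and Wen [1] study the composite semidefinite program (SDP)
$$\min_{X\in\mathcal D}\ f(X)+h(X),\quad \text{s.t.}\quad \mathcal A(X)=b. \tag{1.1}$$
Here $\mathcal D$ is a set of positive semidefinite $n\times n$ matrices, typically with fixed trace or fixed diagonal, $f$ is smooth, and $h$ is nonsmooth. Their augmented Lagrangian method writes $X=R^TR$ with $R\in\mathbb R^{p\times n}$. Its analysis starts from the assumption that (1.1) has a low-rank solution.

For a linear SDP with few constraints, this assumption is a theorem. The models that motivate (1.1), however, involve entrywise nonnegativity, box constraints, triangle inequalities or the $\ell_1$ norm. These have up to $n^2$ or $n^3$ terms, so counting constraints gives no information. This paper asks how large $p$ must be before the factorized problem contains a good solution at all. The answer limits every method that searches over $R$.

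### 1.1. Literature review

A solvable SDP with $m$ equality constraints has a solution of rank at most $\sqrt{2m}$ [2, 3]. This bound underlies the Burer–Monteiro method [4] and its landscape theory [5]. For diagonal constraints, Grothendieck-type inequalities show that rank $p$ loses at most a fraction $1/(p-1)$ of the range of the objective, and this order is sharp [6, 7, 8]. Bounds of order $1/p$ were recently extended to certain SDPs with off-diagonal constraints [9]. The solution rank of random SDPs is studied in [10]. Later work on low-rank augmented Lagrangian methods includes [11] and, for doubly nonnegative problems, [12].

For many constraints, random projection gives an error of order $\sqrt{\log n/p}$; see [13]. The Johnson–Lindenstrauss lemma is optimal [14], but that lower bound asks that all distances be preserved. A solver only has to stay feasible and nearly preserve one linear function, so it may move far from a given solution. Triangle inequalities allow at most $2^p$ distinct columns in $R$ [15], which is an obstruction only for $p<\log_2 n$.

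The closest work is by Bandeira, Kunisky and Wein [16]. Answering a question of Montanari and Richard [17], they show that the doubly nonnegative relaxation with a Gaussian cost has value $2-o(1)$, although small experiments produce rank-one solutions. To our knowledge, neither the order of the $o(1)$ term nor the numerical rank of the solution was known.

### 1.2. Our contribution

Define
$$\omega(p)=\min\Big\{1,\sqrt{\tfrac{\log n}{p}}\Big\},\qquad t_n=\Big(\frac{\log n}{n}\Big)^{2/7},\qquad p_n=n^{4/7}(\log n)^{3/7}.$$

Theorem 3.1 gives a dichotomy for strictly feasible local constraints on correlation matrices. If the constraints are redundant, rank $O(1/\epsilon)$ gives relative accuracy $\epsilon$. In every other case, the worst-case error at rank $p\le n^{1-\kappa}$ is $\Theta(\omega(p))$. In this range, rank $\Theta(\epsilon^{-2}\log n)$ is therefore necessary and sufficient.

Theorem 3.3 treats nonnegativity with a Gaussian cost. The best value at rank $p$ is $2-\Theta(\omega(p)+t_n)$, simultaneously for all $p$, and all optimal solutions have numerical rank $\Theta(p_n)$. In particular, with high probability the factorized problem with $p=\lceil\sqrt{2n}\rceil$ contains no optimal solution. Section 4 gives the results on clustering and sparse PCA.

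The new parts are the lower bounds on the error. We first construct a nonnegative multiplier that is negative definite on a typical low-dimensional subspace. We then show that every low-rank matrix supported near a random subspace of dimension $\alpha n$ is close to such a typical subspace. Each low-rank candidate is thus refuted by its own multiplier.

### 1.3. Notation

We write $X\succeq0$ for positive semidefiniteness and $X\ge0$ for entrywise nonnegativity. The all-ones vector is $e$, and $J=ee^T$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The orthogonal projector onto a subspace $\mathcal U$ is $P_{\mathcal U}$, and $P_Z$ projects onto the range of $Z$.

For $X\succeq0$, the *numerical rank* $\operatorname{rank}_\theta(X)$ is the least $r$ such that the $r$ largest eigenvalues sum to at least $(1-\theta)\operatorname{tr}X$. It never exceeds $\operatorname{rank}(X)$.

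The letters $c,C$ denote positive constants, independent of $n$ and $p$, that may change from line to line. We always take $n$ large. "With high probability" (w.h.p.) means with probability tending to one.

### 1.4. Organization

Section 2 states the problems and proves the two main lemmas. Section 3 proves the main theorems. Section 4 treats clustering and sparse PCA.

## 2. Dual certificates against low-rank factorization

### 2.1. Formulation of the optimization problems

Let $\mathcal E_n=\{X\succeq0\mid \operatorname{diag}X=e\}$. Fix $k\ge2$ and a closed convex set $\mathcal C\subseteq\mathbb R^{k(k-1)/2}$, and put
$$\mathcal F_n=\{X\in\mathcal E_n\mid (X_{i_ai_b})_{a<b}\in\mathcal C\ \text{ for all distinct } i_1,\dots,i_k\}.$$

**Assumption 2.1.**

**A:** For some $\tau\in[0,1)$, the vector $(\tau,\dots,\tau)$ is an interior point of $\mathcal C$.

**B:** Some $B_1\in\mathcal E_k$ has its off-diagonal part outside $\mathcal C$.

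Part A is strict feasibility, and part B says that the constraint is not redundant. Examples include:

- the constraint $X\ge0$, with $\tau=1/2$;
- box constraints $X_{ij}\ge l$ with $-1<l<1$;
- the full family of max-cut triangle inequalities, with $\tau=0$;
- membership of all $k\times k$ principal submatrices in the cut polytope, for $k\ge3$.

We fix $\epsilon_0\in(0,1-\tau]$ such that $\mathcal C$ contains the $\ell_\infty$ ball of radius $\epsilon_0$ around $(\tau,\dots,\tau)$. We write $X_\tau=(1-\tau)I+\tau J$.

For a symmetric cost $Q$, let $\operatorname{osc}(Q)$ be the maximum minus the minimum of $\langle Q,X\rangle$ on $\mathcal F_n$. The worst-case relative error at rank $p$ is
$$\operatorname{gap}(n,p)=\sup_{Q:\ \operatorname{osc}(Q)>0}\frac{\min_{X\in\mathcal F_n,\ \operatorname{rank}X\le p}\langle Q,X\rangle-\min_{X\in\mathcal F_n}\langle Q,X\rangle}{\operatorname{osc}(Q)}.$$
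We set it to $1$ if $\mathcal F_n$ has no matrix of rank at most $p$.

Our second problem has a random cost. Let $W$ be symmetric, with independent entries $W_{ij}\sim N(0,1/n)$ for $i<j$ and $W_{ii}\sim N(0,2/n)$. Define
$$v_p=\max\{\langle W,X\rangle\mid X\in\mathcal D,\ X\ge0,\ \operatorname{rank}X\le p\}, \tag{2.1}$$
where $\mathcal D$ is either $\{X\succeq0\mid\operatorname{tr}X=1\}$ or $\frac1n\mathcal E_n$. The case $p=n$ is the doubly nonnegative relaxation.

### 2.2. Probabilistic tools

Let $\gamma$ denote standard Gaussian measure. We use four known facts.

**(F1)** For a closed set $A$ and $g\sim\gamma$, we have $\gamma(A)\,\mathbb P(\operatorname{dist}(g,A)>u)\le e^{-u^2/4}$ [18].

**(F2)** For $d\le n$, the singular values of a standard Gaussian $n\times d$ matrix lie within $\sqrt d+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ [19].

**(F3)** Let $P$ project onto a uniformly random $r$-dimensional subspace of $\mathbb R^n$, with $r\ge\log n$. For fixed $x,y$ in the unit ball,
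$$\big|\tfrac nr x^TPy-x^Ty\big|\le C\sqrt{\log n/r},$$
except with probability $n^{-10}$. The same holds with $A^TA/r$ in place of $\frac nrP$, where $A$ is a standard Gaussian $r\times n$ matrix [19].

**(F4)** For independent copies $a_1,\dots,a_n$ of a square-integrable random vector $a$ in a Hilbert space,
$$\mathbb E\Big\|\sum_i a_i\otimes a_i\Big\|_2\le 2n\|\mathbb E\,a\otimes a\|_2+C\log n\cdot\mathbb E\max_i\|a_i\|^2.$$
This follows by symmetrization from Rudelson's inequality [20], applied in the span of the $a_i$.

We also record a normalization. Suppose that $P$ is a projector of rank $r$ with $\|\frac nrP-I\|_\infty\le s\le1/4$. Let $D$ be the positive diagonal matrix for which $Y(P):=\frac nrDPD$ belongs to $\mathcal E_n$. Then $\|D-I\|_2\le s$, and hence
$$\|Y(P)-I\|_\infty\le2s,\qquad \|Y(P)-\tfrac nrP\|_*\le3sn,\qquad \|Y(P)\|_2\le 2n/r. \tag{2.2}$$

### 2.3. A nonnegative multiplier for a typical subspace

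The next matrix is a smooth analogue of a random geometric graph; compare the spectral estimates in [21].

**Lemma 2.2.** *Fix $\kappa,\eta\in(0,1)$. There is $c_0>0$ with the following property. Let $1\le d\le4n^{1-\kappa}$, let $\rho=c_0\omega(d)$, and let $Z\in\mathbb R^{n\times d}$ be standard Gaussian. With probability at least $3/4$, there are symmetric matrices $N^+,N^-\ge0$ with zero diagonal such that*
$$\Big\|N^{\pm}-\frac{J\pm\rho ZZ^T}{n}\Big\|_2\le\eta\rho. \tag{2.3}$$

*Proof.* Let $\varrho=\pm\rho$. Let $\Lambda(z,z')>0$ be the density, with respect to $\gamma\otimes\gamma$, of two standard Gaussian vectors in $\mathbb R^d$ with cross-covariance $\varrho I$. By Mehler's formula, the integral operator with kernel $\Lambda$ multiplies Hermite polynomials of degree $j$ by $\varrho^j$. Therefore the kernel
$$H(z,z')=\Lambda(z,z')-1-\varrho\langle z,z'\rangle$$
has operator norm $\rho^2$ on $L^2(\gamma)$.

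Fix $s\ge16/\kappa$. Take $c_0\le\min\{1/(2s),\eta/200\}$ with $sc_0^2\le\kappa/32$. A Gaussian integral gives
$$\mathbb E\Lambda^s=\Big[(1-\rho^2)^{s-1}\big(1-(s-1)^2\rho^2\big)\Big]^{-d/2}\le e^{s^2\rho^2d}.$$
Since $\rho^2d\le c_0^2\log n$, we obtain $\|\Lambda\|_{L^s}\le n^{\kappa/32}$. Also, $\|\varrho\langle z,z'\rangle\|_{L^s}\le C\sqrt{\log n}$. Thus $\|H\|_{L^s}\le n^{\kappa/16}$.

Let $z_i$ be the rows of $Z$, let $z_j'$ be the rows of an independent copy $Z'$, and set $\widehat H=(H(z_i,z_j'))_{i,j}$. Denote its rows by $a_i$, and put $h_j=H(\cdot,z'_j)\in L^2(\gamma)$. Jensen's inequality gives
$$\mathbb E\max_j\|h_j\|^2\le n^{2/s}\|H\|_{L^s}^2\le n^{\kappa/4},\qquad \mathbb E\max_i\|a_i\|^2\le n^{1+\kappa/4}.$$

Given $Z'$, the $a_i$ are independent and identically distributed. Their second moment matrix is the Gram matrix of the $h_j$, whose norm is $\|\sum_jh_j\otimes h_j\|_2$. Moreover, $\|\mathbb E\,h_1\otimes h_1\|_2=\rho^4$. Applying (F4) first to the $a_i$ and then to the $h_j$ yields
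$$\mathbb E\|\widehat H\|_2^2\le4n^2\rho^4+n^{1+\kappa/2}.$$
Because $\rho\ge c\,n^{-1/2+\kappa/2}$, it follows that $\mathbb E\|\widehat H\|_2\le n(2\rho^2+o(\rho))$.

Let $H^\circ$ have entries $H(z_i,z_j)$ off the diagonal and zeros on it. It equals four times the average, over all subsets $S$, of its restriction to $S\times S^c$. Each restriction has the law of a submatrix of $\widehat H$. Hence
$$\mathbb E\|H^\circ\|_2\le4\,\mathbb E\|\widehat H\|_2\le9c_0\rho n.$$
By Markov's inequality, $\|H^\circ\|_2\le\eta\rho n/2$ for both signs with probability at least $0.82$.

Set $N^\pm_{ij}=\Lambda(z_i,z_j)/n$ for $i\ne j$. The matrix in (2.3) is then
$$\tfrac1n H^\circ-\tfrac1n\operatorname{Diag}(1+\varrho\|z_i\|^2).$$
W.h.p. $\max_i\|z_i\|^2\le C(d+\log n)$, so the diagonal term has norm $o(\rho)$. ∎

### 2.4. From a typical subspace to all low-rank matrices

A low-rank solution depends on the cost, so Lemma 2.2 cannot be applied to its range directly. The next lemma overcomes this. It combines nets with concentration, as in Milman's proof of Dvoretzky's theorem [22]. To handle eigenvalues of different sizes, it chooses columns successively, in the spirit of the couplings in [23].

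**Lemma 2.3.** *Fix $\kappa,\theta\in(0,1)$. There is $\alpha=\alpha(\theta)>0$ with the following property. For each $d\le4n^{1-\kappa}$, let $\mathcal G_d\subseteq\mathbb R^{n\times d}$ be a closed set with $\gamma(\mathcal G_d)\ge1/2$. Let $\mathcal U\subseteq\mathbb R^n$ be a uniformly random subspace of dimension $q=\lfloor\alpha n\rfloor$. Then w.h.p., whenever $1\le r\le n^{1-\kappa}$ and $X\succeq0$ satisfy*
$$\operatorname{rank}_\theta(X)\le r,\qquad\langle I-P_{\mathcal U},X\rangle\le\theta\operatorname{tr}X,$$
*there are $d<4r$ and $Z\in\mathcal G_d$ with $\langle I-P_Z,X\rangle\le9\theta\operatorname{tr}X$.*

*Proof.* Put $\epsilon=\sqrt\theta/7$, and choose $\alpha\le1/16$ with $2\alpha\log(3/\epsilon)\le\epsilon^2/8$. Realize $\mathcal U$ as the range of a standard Gaussian matrix $G\in\mathbb R^{n\times q}$. By (F2), w.h.p. its singular values lie in $[\sqrt n/2,3\sqrt n/2]$.

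Let $L=\lceil\log_2r\rceil$ and $d=2^{L+1}-1<4r$. There are $O(\log n)$ values of $L$, so it suffices to treat one of them with failure probability $e^{-cn}$.

*A tree of frames.* We build a deterministic tree. Its nodes at level $\ell\le L$ are $q\times(2^{\ell+1}-1)$ matrices with orthonormal columns. The root, at level $-1$, is empty.

The children of a node $F$ at level $\ell-1$ are the matrices $[F,S]$. Here $S$ runs over an $\epsilon$-net, in spectral norm, of the $q\times2^\ell$ matrices whose columns are orthonormal and orthogonal to $F$. The net can be chosen inside this set, with at most $(3/\epsilon)^{q2^\ell}$ points. Thus level $\ell$ has at most $(3/\epsilon)^{q2^{\ell+1}}$ nodes.

*Labels.* Call an $n\times(2^{\ell+1}-1)$ matrix *extendable* if completing it with independent Gaussian columns gives a member of $\mathcal G_d$ with probability at least $2^{-\ell-2}$. The empty matrix is extendable, and an extendable matrix at level $L$ belongs to $\mathcal G_d$.

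If $Z$ is extendable at level $\ell-1$, let $A(Z)$ be the set of blocks $Y$ for which $[Z,Y]$ is extendable. This set is closed. Since $2^{-\ell-1}\le\gamma(A(Z))+2^{-\ell-2}$, its measure is at least $2^{-\ell-2}$.

Label the nodes recursively by $Z([F,S])=[Z(F),Y]$, where $Y$ is the point of $A(Z(F))$ nearest to $GS$, with ties broken lexicographically. The label $Z(F)$ is a function of $GF$. The block $GS$ is standard Gaussian and independent of $GF$. By (F1),
$$\mathbb P\big(\|Y-GS\|_F^2>\epsilon^2n2^\ell\big)\le2^{\ell+2}e^{-\epsilon^2n2^\ell/4}.$$
Summed over all nodes, these probabilities are at most $\sum_\ell2^{\ell+2}e^{-\epsilon^2n2^\ell/8}\le e^{-cn}$. Outside this event, every node $F$ at every level $\ell$ satisfies
$$\|Z(F)-GF\|_F^2\le\epsilon^2n2^{\ell+1}. \tag{2.4}$$

*Choosing a branch.* Let $u_1,\dots,u_{2^L}\in\mathcal U$ be orthonormal, and write $u_a=Go_a$. Given the node $F_{\ell-1}$, choose $S'$ with $2^\ell$ orthonormal columns orthogonal to $F_{\ell-1}$, such that the range of $[F_{\ell-1},S']$ contains $o_1,\dots,o_{2^\ell}$. Move to a child $F_\ell=[F_{\ell-1},S]$ with $\|S-S'\|_2\le\epsilon$. At the end, put $Z=Z(F_L)\in\mathcal G_d$.

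For $2^{\ell-1}<j\le2^\ell$, we can write $[o_1,\dots,o_j]=[F_{\ell-1},S']T$ with $\|T\|_2\le2/\sqrt n$. By (2.4),
$$\big\|[u_1,\dots,u_j]-Z(F_\ell)T\big\|_F\le\epsilon\|G\|_2\|T\|_F+\|GF_\ell-Z(F_\ell)\|_F\|T\|_2\le7\epsilon\sqrt j.$$
The columns of $Z(F_\ell)$ are columns of $Z$. Consequently,
$$\sum_{a\le j}\|(I-P_Z)u_a\|^2\le\theta j\qquad\text{for all }j\le2^L. \tag{2.5}$$

*Conclusion.* Normalize $\operatorname{tr}X=1$, and write $X=VV^T$, where the columns of $V$ are scaled eigenvectors. Obtain $V_1$ by setting all but the $r$ largest columns to zero, and put $V_2=P_{\mathcal U}V_1$. The hypotheses give $\|V-V_2\|_F\le2\sqrt\theta$.

Write $V_2V_2^T=\sum_{a\le2^L}\mu_au_au_a^T$ with decreasing $\mu_a\ge0$ and orthonormal $u_a\in\mathcal U$. Choose $Z$ as above. Summation by parts in (2.5) gives
$$\|(I-P_Z)V_2\|_F^2\le\theta\sum_a\mu_a\le\theta.$$
Hence $\|(I-P_Z)V\|_F\le3\sqrt\theta$. ∎

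## 3. Theoretical analysis

### 3.1. The sharp error for local constraints

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and fix $\kappa\in(0,1)$. There are $c,C>0$ such that, for all large $n$ and all $1\le p\le n^{1-\kappa}$,*
$$c\,\omega(p)\le\operatorname{gap}(n,p)\le C\,\omega(p).$$

*Proof of the upper bound.* This is the usual random projection argument. We may assume $\operatorname{diag}Q=0$. Let $\Gamma$ be the maximum of $\sum_{ij}Q_{ij}\langle x_i,y_j\rangle$ over vectors of norm at most one.

Polarization with the vectors $(x_i\pm y_i)/2$ bounds $\Gamma$ by the oscillation of $\langle Q,\cdot\rangle$ on $\mathcal E_n$. Since $X_\tau+\epsilon_0(\mathcal E_n-I)\subseteq\mathcal F_n$, we get $\Gamma\le\operatorname{osc}(Q)/\epsilon_0$.

Let $s=C\sqrt{\log n/p}$ and $\sigma=2s/\epsilon_0$. We may assume $\sigma\le1$, because $\operatorname{gap}(n,p)\le1$. For a minimizer $X^*$, put
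$$X=(1-\sigma)X^*+\sigma X_\tau=R^TR,\qquad R\in\mathbb R^{n\times n}.$$
Every member of $\mathcal E_n$ within entrywise distance $2s$ of $X$ is feasible.

Let $\widehat X=R^TA^TAR/p$, with $A\in\mathbb R^{p\times n}$ standard Gaussian. Then $\langle Q,\widehat X\rangle$ has mean $\langle Q,X\rangle$ and variance
$$\tfrac2p\|RQR^T\|_F^2\le\tfrac2p\|RQR^T\|_*^2\le\tfrac2p\Gamma^2.$$
By (F3) and Chebyshev's inequality, some $A$ gives both $\|\widehat X-X\|_\infty\le s$ and $|\langle Q,\widehat X-X\rangle|\le2\Gamma/\sqrt p$.

Normalizing the columns of $AR/\sqrt p$ changes each Gram entry by at most $s$, and the objective by at most $3s\Gamma$. The result is feasible, has rank at most $p$, and has error $O(s)\operatorname{osc}(Q)$. ∎

*Proof of the lower bound.* We split the indices into $k$ groups. The cost will push the group means against the constraint. We show that low rank forces fluctuations which keep the means away from it.

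*Step 1: a problem of fixed size.* For a symmetric $k\times k$ matrix $B$ and any map $\phi:[k]\to[k]$, write $B^\phi=(B_{\phi(a)\phi(b)})_{a<b}$. Define the compact convex set
$$\mathcal B=\{B\succeq0\mid\operatorname{diag}B\le e,\ B^\phi\in\mathcal C\text{ for all }\phi\}.$$
The matrix $B_0=\tau J+\frac{\epsilon_0}2I$ lies in its interior, while $B_1\notin\mathcal B$. The segment from $B_0$ to $B_1$ leaves $\mathcal B$ at a point $B^\circ$ whose diagonal is constant and less than one.

A supporting hyperplane at $B^\circ$ gives an affine function $\psi\ge0$ on $\mathcal B$ with $\psi(B^\circ)=0$ and $\psi(B_1)=-2$. Let $B^*$ minimize $\psi(B)+\operatorname{tr}B/k$ among the members of $\mathcal B$ with constant diagonal. Denote its diagonal entry by $b^*$ and the minimum by $\Phi^*$. Comparison with $B^\circ$ shows that $0\le b^*\le\Phi^*<1$.

The subspace of matrices with constant diagonal meets the interior of $\mathcal B$, so Lagrange multipliers exist. That is, there is an affine function $\Phi$, equal to $\psi+\operatorname{tr}/k$ on this subspace, such that
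$$\min_{\mathcal B}\Phi=\Phi(B^*)=\Phi^*,\qquad\Phi(B_1)=-1\le\Phi^*-1. \tag{3.1}$$
If $B\in\mathcal B$ has trace $k$, its diagonal is $e$, so $\Phi(B)\ge1>\Phi^*$. By compactness, there is $\nu\in(0,1)$ such that
$$\operatorname{dist}(B,\mathcal B)\le\nu\ \text{ and }\ \Phi(B)\le\Phi^*+\nu\quad\Longrightarrow\quad\operatorname{tr}B\le(1-\nu)k. \tag{3.2}$$

*Step 2: the cost.* Partition $[n]$ into groups $I_1,\dots,I_k$ of sizes $m_g\ge n/(2k)$. A subscript $g$ on an $n$-row matrix selects the rows in $I_g$, and a bar denotes their mean. Let $\eta,\theta>0$ be small constants depending only on $k$ and $\nu$.

Let $\mathcal G_d$ be the closed set of matrices $Z$ that admit multipliers $N^\pm$ as in Lemma 2.2 and satisfy
$$\|Z_g^TZ_g/m_g-I\|_2\le\eta,\qquad\|\bar z_g\|\le\eta\qquad(g\in[k]). \tag{3.3}$$
Lemma 2.2, (F2) and $\mathbb E\|\bar z_g\|^2=d/m_g=o(1)$ give $\gamma(\mathcal G_d)\ge1/2$. Fix a subspace $\mathcal U$ that satisfies the conclusion of Lemma 2.3. By (F3), we can also require $\|\frac nqP_{\mathcal U}-I\|_\infty\le s$ with $s=O(\sqrt{\log n/n})$.

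For $X=VV^T$ with rows $v_i$, let $B(X)$ be the Gram matrix of $\bar v_1,\dots,\bar v_k$. It is linear in $X$. Let $\Pi$ be the projector that subtracts the group means, and put $X_c=\Pi X\Pi$. Our objective is
$$F(X)=\Phi(B(X))+\tfrac1n\langle I-P_{\mathcal U},X_c\rangle.$$
It is affine in $X$, and its oscillation on $\mathcal E_n$ is $O(1)$.

For $X\in\mathcal F_n$, average the constraint over distinct indices $i_a\in I_{\phi(a)}$. This places each $B(X)^\phi$ within $O(1/n)$ of $\mathcal C$. Mixing with $B_0$ then gives
$$\operatorname{dist}(B(X),\mathcal B)=O(1/n),\qquad\Phi(B(X))\ge\Phi^*-O(1/n). \tag{3.4}$$

*Step 3: a good solution of high rank.* Define $\widehat X\in\mathcal E_n$ by
$$\widehat X_{ij}=B^*_{gg'}+(1-b^*)Y(P_{\mathcal U})_{ij}\qquad(i\in I_g,\ j\in I_{g'}).$$
By (2.2), all its $k$-tuples are within $O(s)$ of $\mathcal C$, and $B(\widehat X)=B^*+O(s)$. Since $I-\Pi$ has rank $k$, (2.2) also gives
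$$\big\|\widehat X_c-(1-b^*)\tfrac nqP_{\mathcal U}\big\|_*=O(sn).$$
Thus $F(\widehat X)\le\Phi^*+O(s)$. Mixing in $X_\tau$ with weight $O(s)$ restores feasibility, so
$$\min_{\mathcal F_n}F\le\Phi^*+O(\sqrt{\log n/n}). \tag{3.5}$$

*Step 4: the structure of a low-rank solution.* Let $X\in\mathcal F_n$ have rank at most $p$, and suppose that $F(X)\le\Phi^*+\theta\nu/4$. Write $B=B(X)$. From (3.2) and (3.4),
$$\operatorname{tr}X_c=\sum_gm_g(1-B_{gg})\ge\nu n/2,\qquad\langle I-P_{\mathcal U},X_c\rangle\le\theta\nu n/2\le\theta\operatorname{tr}X_c.$$
Lemma 2.3 provides $d<4p$ and $Z\in\mathcal G_d$ such that
$$\Pi V=ZM+E,\qquad Z^TE=0,\qquad\|E\|_F^2\le9\theta\operatorname{tr}X_c.$$

In the rest of this step and in Step 5, implied constants depend only on $k$. By (3.3), we have $\nu/2-O(\eta+\theta)\le\|M\|_F^2\le4$. Moreover, in Frobenius norm,
$$T_g:=\frac{Z_g^TV_g}{m_g}=\bar z_g\bar v_g^T+\frac{Z_g^TZ_g}{m_g}M+\frac{Z_g^TE_g}{m_g}=M+O(\eta+\sqrt\theta).$$
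For small $\eta$ and $\theta$, it follows that
$$\langle T_g,T_{g'}\rangle\ge\nu/4\qquad\text{for all }g,g'. \tag{3.6}$$

*Step 5: the means have slack.* Fix a map $\phi$, positions $a<b$, and a sign. Put $g=\phi(a)$, $g'=\phi(b)$, $\rho=c_0\omega(d)$, and
$$\pi_{ij}=\frac{nN^\pm_{ij}}{m_gm_{g'}}\ge0\qquad(i\in I_g,\ j\in I_{g'}).$$
For vectors $x_i,y_j$ of norm at most one, (2.3) gives
$$\sum_{ij}\pi_{ij}\langle x_i,y_j\rangle=\langle\bar x,\bar y\rangle\pm\rho\Big\langle\frac1{m_g}\sum_iz_ix_i^T,\ \frac1{m_{g'}}\sum_jz_jy_j^T\Big\rangle+O(\eta\rho).$$
If either family is constant, the middle term is $O(\eta\rho)$ by (3.3). Therefore, up to errors $O(\eta\rho)$:

- the total mass of $\pi$ is $1$;
- $\sum\pi_{ij}v_i=\bar v_g$ and $\sum\pi_{ij}v_j=\bar v_{g'}$;
- $\sum\pi_{ij}X_{ij}=B_{gg'}\pm\rho\langle T_g,T_{g'}\rangle$.

Draw $(i_a,i_b)$ with probability proportional to $\pi$. The two indices differ, since $N^\pm$ has zero diagonal. Draw each remaining index $i_l$ uniformly among the unused indices of $I_{\phi(l)}$. The conditional mean of $v_{i_l}$ is $\bar v_{\phi(l)}+O(1/n)$, and $1/n=o(\rho)$.

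The resulting tuple of entries of $X$ always lies in $\mathcal C$, so its expectation does too. With $e_{ab}$ denoting a coordinate vector,
$$B^\phi\pm\rho\langle T_g,T_{g'}\rangle e_{ab}+O(\eta\rho)\in\mathcal C.$$

Given a vector $u$, choose $(a,b)$ with $|u_{ab}|=\|u\|_\infty$, and use the sign of $u_{ab}$. By (3.6), for small $\eta$,
$$\sup_{x\in\mathcal C}\langle u,x\rangle\ge\langle u,B^\phi\rangle+\tfrac{\nu\rho}8\|u\|_\infty.$$
Hence, for every $\phi$, the set $\mathcal C$ contains the $\ell_1$ ball of radius $\nu\rho/8$ around $B^\phi$.

*Step 6: slack is costly.* Put $\beta=\nu\rho/(8k^2)$. Since $\|(B_1-B)^\phi\|_1\le k^2$, Step 5 shows that $(1-\beta)B+\beta B_1\in\mathcal B$. By (3.1),
$$\Phi^*\le(1-\beta)\Phi(B)+\beta(\Phi^*-1).$$
Thus $F(X)\ge\Phi(B)\ge\Phi^*+\beta$.

Since $\omega(d)\ge\omega(p)/2$, we have $\beta\ge c\,\omega(p)$. Every feasible $X$ of rank at most $p$ therefore satisfies
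$$F(X)\ge\Phi^*+\min\{\theta\nu/4,\ c\,\omega(p)\}.$$
The error in (3.5) is $o(\omega(p))$ uniformly for $p\le n^{1-\kappa}$, and the theorem follows. ∎

### 3.2. Doubly nonnegative problems with a Gaussian cost

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $W$. Let $P_j$ project onto the span of the first $j$ eigenvectors, which is a uniformly random subspace. Eigenvalue rigidity [24] gives, w.h.p.,
$$\|W\|_2\le3,\qquad c(j/n)^{2/3}\le2-\lambda_j\le C(j/n)^{2/3}\quad(\sqrt n\le j\le n). \tag{3.7}$$
We also have, w.h.p.,
$$W+J/n\preceq(2+n^{-2/5})I. \tag{3.8}$$

To prove (3.8), note that $\mathbb E(x^TWx-y^TWy)^2\le\frac4n\|x-y\|^2$ for unit vectors $x,y$. The Sudakov–Fernique inequality for processes with equal means [25] gives
$$\mathbb E\lambda_{\max}(W+J/n)\le\mathbb E\max_{\|x\|=1}\Big(\frac{2\langle g,x\rangle}{\sqrt n}+\frac{\langle e,x\rangle^2}n\Big)\le2+O(n^{-1/2}),$$
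where $g\sim\gamma$. The last step splits $x$ along $e$ and $e^\perp$ and uses $2\sqrt{1-u^2}+u^2\le2$. The largest eigenvalue has variance $O(1/n)$ by Gaussian concentration, and (3.8) follows.

For $X\succeq0$ with $\operatorname{tr}X=1$, write $t(X)=2-\langle W,X\rangle$. Then (3.7) and (3.8) imply, for $\sqrt n\le j<n$,
$$\frac{\langle J,X\rangle}n\le t(X)+n^{-2/5},\qquad\langle I-P_j,X\rangle\le C\big(t(X)+n^{-2/5}\big)\Big(\frac nj\Big)^{2/3}. \tag{3.9}$$

The next proposition shows that a nonnegative, nearly optimal matrix of low rank has a large mean entry.

**Proposition 3.2.** *Fix $\kappa\in(0,1)$. There are $\delta_0,c>0$ such that the following holds w.h.p. Suppose that $X\succeq0$, $X\ge0$, $\operatorname{tr}X=1$, $t(X)\le\delta_0$, and $r=\operatorname{rank}_{1/20}(X)\le n^{1-\kappa}$. Then*
$$\langle J,X\rangle/n\ge c\,\omega(r).$$

*Proof.* Let $\mathcal G_d$ consist of the matrices $Z$ with $Z^TZ\succeq\frac n2I$ that admit multipliers as in Lemma 2.2 with $\eta=1/8$. This closed set has measure at least $1/2$.

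Apply Lemma 2.3 with $\theta=1/20$, taking $\mathcal U$ to be the range of $P_q$. For small $\delta_0$, (3.9) gives $\langle I-P_q,X\rangle\le\theta$. We obtain $d<4r$ and $Z\in\mathcal G_d$ with $\langle P_Z,X\rangle\ge1/2$. Since $ZZ^T\succeq\frac n2P_Z$,
$$0\le\langle N^-,X\rangle\le\frac{\langle J,X\rangle}n-\frac\rho4+\frac\rho8.$$
Finally, $\rho=c_0\omega(d)\ge c_0\omega(r)/2$. ∎

**Theorem 3.3.** *There are absolute constants $c,C>0$ such that, for either choice of $\mathcal D$ in (2.1), w.h.p.*
$$c\,(\omega(p)+t_n)\le2-v_p\le C\,(\omega(p)+t_n)\qquad\text{for all }1\le p\le n.$$
*Moreover, for each fixed $\theta\in(0,1/20]$, w.h.p. every optimal solution $X^*$ of the doubly nonnegative relaxation satisfies*
$$c\,p_n\le\operatorname{rank}_\theta(X^*)\le C_\theta\,p_n.$$
*In particular, $\operatorname{rank}(X^*)\ge c\,n^{4/7}(\log n)^{3/7}$.*

*Proof.* We use the identities $\omega(p_n)=t_n=(p_n/n)^{2/3}$.

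*Upper bound on $2-v_p$.* We follow the projector construction of [7, 16]. Let $C_1$ be a large constant. For $p\le C_1\log n$, the feasible matrix $J/n$ suffices.

Otherwise, set $r=\min\{p-1,\lceil p_n\rceil\}$ and $s=C\sqrt{\log n/r}\le1/4$. By (F3), w.h.p. (2.2) applies to $P_r$ for all such $r$. The matrix
$$X=\tfrac1n\big((1-2s)Y(P_r)+2sJ\big)$$
is nonnegative, has rank at most $p$, and lies in both domains. It is within $O(s)$ of $P_r/r$ in nuclear norm. Hence, by (3.7),
$$t(X)\le2-\lambda_{\lceil p_n\rceil}+O(s)\le C(t_n+\omega(p)).$$

*Lower bound on $2-v_p$.* Let $X$ be feasible, and put $r=\operatorname{rank}_{1/20}(X)$. We claim that
$$r\le n^{2/3}\quad\Longrightarrow\quad t(X)\ge c\,\omega(r). \tag{3.10}$$
This is immediate if $t(X)>\delta_0$. Otherwise it follows from Proposition 3.2 and the first inequality of (3.9), because $n^{-2/5}=o(\omega(n^{2/3}))$.

The $j$ largest eigenvalues of $X$ sum to at least $\langle P_j,X\rangle$. The second inequality of (3.9) therefore shows, for every constant $A>0$, that
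$$t(X)\le At_n\quad\Longrightarrow\quad\operatorname{rank}_\theta(X)\le C_{A,\theta}\,p_n. \tag{3.11}$$

If $t(X)\le t_n$, then $r\le Cp_n\le n^{2/3}$, and (3.10) gives $t(X)\ge ct_n$. So $t(X)\ge ct_n$ for every feasible $X$. If $\operatorname{rank}X\le p\le n^{2/3}$, then (3.10) also gives $t(X)\ge c\,\omega(p)$. For larger $p$ we have $\omega(p)\le t_n$. This proves the lower bound.

*The rank of a solution.* We have shown that $t(X^*)\le Ct_n$. Then (3.11) gives the upper bound on the numerical rank. In turn, (3.10) gives $\omega(\operatorname{rank}_{1/20}(X^*))\le Ct_n$, so $\operatorname{rank}_{1/20}(X^*)\ge cp_n$. Decreasing $\theta$ cannot decrease the numerical rank. ∎

**Remark 3.4.** The exponents come from balancing two losses. Spreading $X$ over $p$ leading eigenvectors of $W$ costs $(p/n)^{2/3}$. Making its entries nonnegative costs $\sqrt{\log n/p}$.

## 4. Further problem classes

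### 4.1. The clustering relaxation

The Peng–Wei relaxation [26], which is tested in [1], is
$$\max\ \langle W,X\rangle,\quad\text{s.t.}\quad Xe=e,\ \operatorname{tr}X=K,\ X\ge0,\ X\succeq0. \tag{4.1}$$
Partitions correspond to matrices of rank $K$. For a Gaussian affinity matrix, much more rank is needed.

**Corollary 4.1.** *Fix $\kappa\in(0,1/2)$. There are $K_0,\delta,c,C>0$ such that the following hold w.h.p. for $K_0\le K\le n^{1/2-\kappa}$.*

1. *Some feasible matrix of rank at most $CK^2\log n$ attains a fraction $1-o(1)$ of the optimal value of (4.1).*
2. *Every feasible matrix that attains a fraction $1-\delta$ has rank at least $cK^2\log n$.*

*Proof.* A feasible matrix is $J/n$ plus a positive semidefinite matrix of trace $K-1$. Since $\langle W,J\rangle/n=o(1)$ w.h.p., its value is at most $(2+o(1))(K-1)$.

Let $r=\lceil C_1K^2\log n\rceil=o(n)$. Let $P$ project onto the $r$ leading eigenvectors of the compression of $W$ to $e^\perp$. Applying (F3) in $e^\perp$ gives $nP_{ij}/r\ge-1/K$ for all $i,j$, provided $C_1$ is large. Hence $J/n+(K-1)P/r$ is feasible. By interlacing and (3.7), its value is at least $(2-o(1))(K-1)$. This proves the first claim.

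Take $\delta=\delta_0/4$ and $K_0$ large. A matrix $X$ as in the second claim then satisfies $t(X/K)\le\delta_0$. If its rank $p$ exceeds $n^{1-\kappa}$, we are done. Otherwise, Proposition 3.2 gives
$$1/K=\langle J,X/K\rangle/n\ge c\,\omega(p).$$
For $K_0>1/c$, this forces $p\ge c^2K^2\log n$. ∎

### 4.2. Sparse PCA with $\ell_1$ regularization

For the sparse PCA model of [1], no sublinear rank guarantees any constant fraction of the optimum. The proof is independent of the preceding sections.

**Theorem 4.2.** *For every integer $\Delta\ge3$ there is $c>0$ with the following property. For all large even $n$, there is a symmetric matrix $L$ with entries in $\{0,\pm1\}$ such that*
$$\max\{\langle L,X\rangle-\tfrac12\|X\|_1\mid X\succeq0,\ \operatorname{tr}X=1\}\ge\tfrac14\sqrt\Delta-\tfrac12,$$
*while every feasible matrix of rank at most $cn$ has value at most $7$.*

*Proof.* We use two known facts.

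- For some $\beta=\beta(\Delta)>0$, in almost every $\Delta$-regular graph, each set $S$ of at most $\beta n$ vertices spans at most $\frac32|S|$ edges [27, Section 4.6].
- Every $\Delta$-regular graph has a signed adjacency matrix whose largest eigenvalue is at most $2\sqrt{\Delta-1}$ [28].

Take such a graph, and let $L$ be the negative of such a signing. Then $(I+L/(2\sqrt\Delta))/n$ is feasible and has value $\sqrt\Delta/4-1/2$.

Now let $X$ be feasible, with nonnegative value and rank $p\le\beta n/(162\Delta^5)$. Write $X_{ij}=\langle r_i,r_j\rangle$. Since $\|L\|_2\le\Delta$, we have $\|X\|_1\le2\Delta$.

Let $S=\{i\mid X_{ii}>1/(\beta n)\}$, so that $|S|\le\beta n$, and let $T$ be its complement. The entries of $X_{TT}$ have magnitude at most $1/(\beta n)$. Therefore
$$\mu:=\operatorname{tr}X_{TT}\le\sqrt p\,\|X_{TT}\|_F\le\sqrt{\frac{2\Delta p}{\beta n}}\le\frac1{9\Delta^2}.$$
It follows that
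$$\langle L,X\rangle-\langle L_{SS},X_{SS}\rangle\le\Delta(2\sqrt\mu+\mu)\le1.$$

Every nonempty subgraph on $S$ has a vertex of degree at most three. We can thus order $S$ so that each vertex has at most three later neighbors. Let $S_i$ be the set of earlier neighbors of $i$. Each vertex lies in at most three of these sets. By the Cauchy–Schwarz inequality,
$$\langle L_{SS},X_{SS}\rangle=2\sum_{i\in S}\Big\langle r_i,\sum_{j\in S_i}L_{ij}r_j\Big\rangle\le2\Big(\sum_{i\in S}\sum_{j,j'\in S_i}|X_{jj'}|\Big)^{1/2}\le2\sqrt{3\|X\|_1}.$$
The value of $X$ is at most $1+\max_{u\ge0}(2\sqrt{3u}-u/2)=7$. ∎

## 5. Conclusions

The rank rules for SDPs with diagonal constraints do not survive entrywise terms. Every strictly feasible, nonredundant family of local constraints raises the worst-case error from $O(1/p)$ to $\Theta(\omega(p))$. Nonnegativity with a Gaussian cost already forces numerical rank of order $n^{4/7}(\log n)^{3/7}$. The low-rank assumption in composite SDP must therefore come from structure in the data, such as a planted solution.

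Three questions remain open. We have not determined the leading constants. Our upper bound on the solution rank concerns the numerical rank only. Finally, the hard costs in Theorem 3.1 are dense and need not be graph Laplacians, so the theorem does not give the sharp ratio for max-cut with nonnegative weights.
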